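# Sequential Sampling with Integer Programs of Fixed Sample Size and Fixed Tolerance: Matching Black-Box Bounds for Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential sampling procedure of Keller and Bayraksan (2009) needs sampling problems that grow without bound and a tolerance for candidate solutions that tends to zero. Its confidence interval is asymptotic and is inflated by the solver tolerance. We give a procedure in which every sampling problem has $m$ scenarios and is solved to relative tolerance $\delta$, where $m$ and $\delta$ are arbitrary and fixed. For a finite feasible set and nonnegative costs with positive finite means, it stops finitely and certifies any prescribed relative gap $\gamma$, even $\gamma<\delta$. The confidence level holds in finite samples when a bound on the costs is known, and asymptotically otherwise.

We then determine how many solves are needed. Suppose that costs lie in $[0,1]$, their means are bounded away from 0 and 1, the confidence level is fixed, and $\gamma\le1/2$. Our expected number of solves is then within a constant factor of the best possible for black-box procedures. This holds in the worst case, and for each vector of expected costs when the initial solution is optimal. It yields a sharp threshold for $m$.

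**Keywords:** stochastic integer programming, sequential sampling, oracle complexity

## 1 Introduction

We consider the problem of certifying the quality of a solution to a stochastic integer program that has too many scenarios to solve exactly. Such programs arise, for instance, when jobs with uncertain processing times compete for several resources. Evaluating one schedule on many scenarios is easy. Optimizing over all schedules is hard, and in practice it can be done only for a limited number of scenarios and to a positive tolerance.

Bayraksan and Morton (2011) developed a sequential procedure that enlarges the sample until an estimate of the optimality gap is small. Keller and Bayraksan (2009) adapted it to approximate solution of the sampling problems and proved finite stopping and asymptotic validity. Their theorem still requires arbitrarily large sampling problems and arbitrarily accurate candidate solutions. It also adds the assessment tolerance to the confidence interval (CI), and it does not bound the number of solves.

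Later work treats fixed-width stopping (Bayraksan and Pierre-Louis, 2012), variance reduction (Park et al., 2021), and inexact solution of two-stage linear programs (Pasupathy and Song, 2021). Guigues et al. (2017) give finite-sample bounds for convex programs. Kleywegt et al. (2001) give sample sizes for which approximate solutions of a discrete sampling problem are near-optimal, and Cheng et al. (2026) find tight sample complexities for several classes of integer problems. In all of these results, greater precision calls for a larger sampling problem.

Closest to our procedure is the scenario decomposition method of Ahmed (2013). For finitely many scenarios, it solves every single-scenario problem, evaluates the resulting solutions and cuts them off. We borrow this evaluate-and-cut mechanism. Small subproblems also supply the bounds in stochastic branch and bound (Norkin et al., 1998). Order statistics of replicated sampling problems are used by Nemirovski and Shapiro (2006) for lower bounds and by Charikar et al. (2005) for approximate solvers. Evaluating a pool of solutions after a search is studied by Boesel et al. (2003).

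We make two contributions. For finite feasible sets and nonnegative costs, Theorem 1 removes the growth of the sampling problems, the vanishing tolerance and the inflation of the CI. It also bounds the number of solves, and it gives finite-sample validity when a bound on the costs is known. Theorems 2 and 3 show that, for bounded costs and under the conditions in the abstract, this number of solves is optimal among black-box procedures. Competing procedures may select and weight scenarios adaptively and may add arbitrary side constraints and nonnegative penalties. Lower bounds for optimization oracles are known in online learning (Hazan and Koren, 2016). To our knowledge, the trade-off among scenarios per solve, tolerance and number of solves has not been determined before.

Section 2 states the problem. Section 3 presents the procedure and its properties. Section 4 proves the matching lower bound, and Section 5 concludes.

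## 2 Problem Formulation

We consider
$$
z^*=\min_{x\in X}F(x),\qquad F(x)=E[f(x,\omega)],
$$
where $N=|X|$ is finite. Unless stated otherwise, $f\ge0$ and $0<F(x)<\infty$ for all $x\in X$. We write $\mu_x=F(x)-z^*$ for the optimality gap of $x$, and we fix an optimal solution $x^*$.

Given a nonnegative objective $g$ and a nonempty set $Y\subseteq X$, a *solver with tolerance* $\delta\in[0,1)$ returns a solution $\bar x\in Y$ and a number $\ell$ such that
$$
(1-\delta)\,g(\bar x)\le \ell\le\min_{x\in Y}g(x). \tag{1}
$$
This is the usual relative gap criterion of integer programming. Any answer satisfying (1) is allowed, including an adversarial one.

For comparison, we recall Theorem 1 of Keller and Bayraksan (2009). At iteration $l$, their procedure generates a candidate from $m_l$ scenarios with tolerance $\delta_1^l$. It assesses the candidate on $n_l$ scenarios with tolerance $\delta_2$. Suppose that $X$ is finite, the costs are integrable, $\omega$ has bounded support, $m_l\to\infty$, $\delta_1^l\downarrow0$, and $n_l\ge(h-h')^{-2}(c_p+2p\ln^2l)$ for specified constants. Then the procedure stops with probability one, and
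$$
\liminf_{h\downarrow h'}P\big(\mu\le hs+\epsilon+\delta_2\bar z\big)\ge1-\alpha . \tag{2}
$$
Here $\mu$ is the gap of the output, $s$ is a sample standard deviation, and $\bar z$ is the upper bound from the last sampling problem. The limit in (2) sends even the first sample size to infinity, and the term $\delta_2\bar z$ remains.

## 3 Sampling-Based Solution Methodology

### 3.1 Sequential Sampling

We draw a few small samples once and reuse them throughout. Each solve moves one solution into a pool, whose members are evaluated by simulation. The solver's bounds apply to the solutions outside the pool.

**Cost Estimators:** Let $\hat F(x)\ge0$ be an estimator of $F(x)$ for each $x\in X$. It is computed only if $x$ enters the pool. For a relative accuracy $\eta>0$, define
$$
\mathcal A=\{|\hat F(x)-F(x)|\le\eta F(x)\text{ for all }x\in X\},\qquad \beta=P(\mathcal A^c).
$$
We use two choices, neither of which involves optimization over $X$.

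- **(E1)** $\hat F(x)$ is the average cost over $n$ independent and identically distributed (i.i.d.) scenarios. By the law of large numbers, $\beta\to0$ as $n\to\infty$.
- **(E2)** A bound $f\le B$ is known. The stopping rule of Dagum et al. (2000) estimates $F(x)$ to relative error $\eta$ with probability at least $1-\beta'$. Its expected number of scenarios is $O(B\eta^{-2}\ln(2/\beta')/F(x))$. Taking $\beta'=\alpha/(2N^2)$ gives $\beta\le\alpha/(2N)$.

**Outline of the Procedure:** Figure 1 states the procedure, and $L$ denotes its number of solves. If $X$ consists of binary vectors, each member of the pool is excluded by one linear inequality.

> **Input:** Integers $m,R\ge1$, values $\delta\in[0,1)$, $\gamma\in(0,1)$ and $\eta\in(0,\gamma/2]$, and a fixed initial solution $x_0\in X$.
>
> **Output:** A solution $\hat x$ and a CI on $\mu_{\hat x}$.
>
> **Step 1.** (Initialize) Draw $R$ independent samples of $m$ i.i.d. scenarios. Let $g_r(x)$ be the average cost of $x$ in sample $r$. Set $S=\{x_0\}$ and $\ell_1=\dots=\ell_R=0$.
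>
> **Step 2.** (Form Bounds) If $S=X$, set every $\ell_r=\infty$. Choose $\hat x\in\arg\min_{x\in S}\hat F(x)$ and set
> $$\overline z=\frac{\hat F(\hat x)}{1-\eta},\qquad \underline z=\min\Big\{\frac{\hat F(\hat x)}{1+\eta},\ \frac m{m+1}\min_r\ell_r\Big\}.$$
>
> **Step 3.** (Test) If $\underline z\ge(1-\gamma)\overline z$, go to Step 6.
>
> **Step 4.** (Solve) Choose $r$ with the smallest $\ell_r$. Call the solver for $g_r$ on $X\setminus S$ to obtain $\bar x$ and $\ell$.
>
> **Step 5.** (Cut) Set $\ell_r=\ell$, add $\bar x$ to $S$, and return to Step 2.
>
> **Step 6.** (Report) Output $\hat x$ and the interval $[0,\overline z-\underline z]$.

*Figure 1: Sequential sampling with a fixed number of scenarios per solve and a fixed tolerance.*

**Theoretical Properties:** We use the following inequality. If $Y_1,\dots,Y_m$ are independent and nonnegative with mean one, then
$$
P(Y_1+\dots+Y_m<m+1)\ge1/e. \tag{3}
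$$
This was conjectured by Feige (2006) and proved by Fu et al. (2026) and Nie and Wei (2026). Feige's original constant $1/13$ would change only the constant in our choice of $R$.

Define
$$
\sigma=\frac{(1+1/m)(1+\eta)}{(1-\delta)(1-\eta)},\qquad
\theta_x=(1-\gamma)\min\{F(x),F(x_0)\},
$$
and let $q_x(u)=\min\{1,\ R\,P(g_1(x)\le\sigma u)\}$.

**Theorem 1.** *Suppose that $X$ is finite, $f\ge0$, and $0<F(x)<\infty$ for all $x\in X$. For any inputs in Figure 1, there is an event $\mathcal G$ with*
$$
P(\mathcal G)\ge1-(1-1/e)^R-\beta
$$
*such that the following hold for every solver satisfying (1).*

*(i) The procedure always stops, with $L\le N-1$.*

*(ii) On $\mathcal G$, we have $\underline z\le z^*\le F(\hat x)\le\overline z$ at every execution of Step 2. In particular, the reported CI covers $\mu_{\hat x}$, and the output satisfies $\mu_{\hat x}\le\gamma F(\hat x)$.*

*(iii) The number of solves satisfies*
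$$
E[L]\le R+\beta N+\sum_{x\in X}q_x(\theta_x), \tag{4}
$$
$$
E[L\,1_{\mathcal G}]\le R+\sum_{x\in X}q_x\big(\min\{\theta_x,z^*\}\big). \tag{5}
$$

*Proof.* Let
$$
\mathcal G=\mathcal A\cap\Big\{\min_r g_r(x^*)\le(1+1/m)z^*\Big\}.
$$
Apply (3) to the variables $f(x^*,\omega)/z^*$ in each sample. Since the samples are independent, the stated bound on $P(\mathcal G)$ follows.

(i) Because $\eta\le\gamma/2$, we have $1-\eta\ge(1-\gamma)(1+\eta)$. Hence the first term in $\underline z$ is always at least $(1-\gamma)\overline z$, and the test in Step 3 fails only if
$$
\min_r\ell_r<(1+1/m)(1-\gamma)\,\overline z. \tag{6}
$$
This is impossible when $S=X$. Each solve adds a new member to $S$, which proves (i).

(ii) The pool only grows, so (1) and $f\ge0$ give
$$
\ell_r\le g_r(x)\quad\text{for all $r$ and all }x\notin S \tag{7}
$$
at all times. Suppose that $\mathcal G$ occurs. Then $F(\hat x)\le\overline z$ by the definition of $\mathcal A$. If $x^*\in S$, then $\underline z\le\hat F(x^*)/(1+\eta)\le z^*$. If $x^*\notin S$, then (7) gives $\underline z\le\frac m{m+1}\min_rg_r(x^*)\le z^*$. At termination, therefore,
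$$
(1-\gamma)F(\hat x)\le(1-\gamma)\overline z\le\underline z\le z^*.
$$

(iii) At most $R$ solves are the last one performed on their sample. Consider any other solve, say on sample $r$, and let $x$ be the solution it returns. Look at the next time that Step 4 selects $r$. At that time $x,x_0\in S$, inequality (6) holds, and
$$
(1-\delta)g_r(x)\le\ell_r=\min_s\ell_s. \tag{8}
$$
On $\mathcal A$ we have $\overline z\le\frac{1+\eta}{1-\eta}\min_{y\in S}F(y)$. Together with (6) and (8), this gives
$$
g_r(x)\le\sigma(1-\gamma)\min_{y\in S}F(y)\le\sigma\theta_x. \tag{9}
$$
Different solves return different solutions. Thus, on $\mathcal A$,
$$
L\le R+\big|\{x:\min_rg_r(x)\le\sigma\theta_x\}\big|.
$$
A union bound over $r$, together with $L\le N$ on $\mathcal A^c$, yields (4).

On $\mathcal G$ we also have $g_r(x)\le\sigma z^*$. If $x^*\in S$ at the time considered, this follows from the first inequality in (9). Otherwise, (7) and (8) give
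$$
(1-\delta)g_r(x)\le\min_sg_s(x^*)\le(1+1/m)z^*.
$$
The same count now yields (5). □

With (E2) and $R=\lceil2.2\ln(2/\alpha)\rceil$, the coverage is at least $1-\alpha$ for every $m$ and $\delta$. Seven samples suffice for 90% confidence. With (E1), the same level is attained as $n\to\infty$, while the sampling problems keep their size. In both cases the CI has width at most $\gamma\overline z$, regardless of $\delta$.

Parts (i) and (ii) do not use the first inequality in (1). A solve may therefore be interrupted once it has a feasible solution and a valid lower bound. The bounds in (ii) also remain valid if the user stops the procedure early.

### 3.2 Further Analysis

**Costs of Either Sign:** Finite stopping and asymptotic validity need only integrability. In particular, they hold under the distributional assumptions behind (2).

**Proposition 1.** *Let $X$ be finite, let $E|f(x,\omega)|<\infty$ for all $x$, and fix $m\ge1$ and $\epsilon>0$. Require of the solver only a feasible solution and a valid lower bound. In Figure 1, use sample means of $n$ scenarios, initialize $\ell_r=-\infty$, and set*
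$$
\overline z=\hat F(\hat x)+\epsilon/2,\qquad \underline z=\min\{\hat F(\hat x)-\epsilon/2,\ \min_r\ell_r\}.
$$
*Stop when $\overline z-\underline z\le\epsilon$. Then $L\le N-1$, and $P(\mu_{\hat x}\le\epsilon)\to1$ as $R,n\to\infty$.*

*Proof.* The test is passed when $S=X$. The argument for Theorem 1(ii) applies whenever $\max_x|\hat F(x)-F(x)|\le\epsilon/2$ and $\min_rg_r(x^*)\le z^*$. The first event has probability tending to one. The second fails with probability $P(g_1(x^*)>z^*)^R$. This tends to zero because $g_1(x^*)$ has mean $z^*$. □

**Removing the Inflation:** As $m\to\infty$ and $\eta\to0$ with $R$ fixed, the limit superior of the sum in (5) is at most $|\{x:(1-\delta)F(x)\le z^*\}|$. For large samples, then, certifying a gap below the tolerance costs at most about one extra solve for each solution that is within the tolerance of optimal.

**Scheduling with Independent Jobs:** Consider the model of Keller and Bayraksan (2009) with $J$ jobs, $T$ periods and nonnegative costs, so that $N\le T^J$. Suppose that capacities are deterministic and that the data of different jobs are independent. Suppose also that changing one job's data changes $f$ by at most $D$, and that $z^*\ge\zeta J$ for some $\zeta>0$.

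Assume that $\kappa=1-\sigma(1-\gamma)$ is positive. The bounded differences inequality (McDiarmid, 1989), applied to the $mJ$ independent job realizations, gives
$$
P\big(g_1(x)\le(1-\kappa)F(x)\big)\le\exp(-2m\kappa^2\zeta^2J/D^2).
$$
Thus, if $m\ge D^2\ln T/(2\kappa^2\zeta^2)$, then (4) and (E2) give $E[L]\le2R+1$. For fixed $D$ and $\zeta$, neither requirement depends on the number of jobs.

## 4 The Optimal Number of Solves

The sum in (4) can be as large as $N$. We now show that, for bounded costs, a different use of the solver cannot avoid it. Let $\mathrm{Bin}(m,p)$ denote a binomial random variable, and define
$$
\rho=\frac{1-\gamma}{1-\delta},\qquad \Phi_m(p,t)=P\big(\mathrm{Bin}(m,p)<mt\big).
$$

### 4.1 Black-Box Procedures

A *black-box procedure* knows $X$, $x_0$ and the parameters, and it may be randomized. It refers to i.i.d. scenarios $\omega^1,\omega^2,\dots$ by their indices and learns about them only through costs.

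In each solve, it chooses nonnegative weights $w_i$ that sum to one, of which at most $m$ are positive. It also chooses a penalty $\pi:X\to[0,\infty]$ that is not identically infinite. It receives an answer satisfying (1), with $Y=X$, for
$$
g(x)=\sum_iw_if(x,\omega^i)+\pi(x).
$$
For $x_0$ and for every returned solution $x$, it is shown the entire sequence $(f(x,\omega^i))_{i\ge1}$ free of charge. All choices may depend on earlier observations. After $L$ solves, it outputs some $\hat x\in X$.

The procedure is *valid* if
$$
P\big(L<\infty,\ \mu_{\hat x}>\gamma F(\hat x)\big)\le\alpha
$$
for every instance with costs in $[0,1]$ and positive means, and for every solver satisfying (1).

Infinite penalties represent branching, cuts and trust regions. Finite penalties represent proximal terms and Lagrangian terms shifted to be nonnegative. The procedure in Figure 1, with (E2) and $R=\lceil2.2\ln(2/\alpha)\rceil$, is a valid black-box procedure. Methods that inspect the algebraic form of $f$ are outside this model.

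### 4.2 Lower Bound

We first show that no weighting makes a favorable sample much rarer than equal weighting does. The proof uses the fourth moment method (Berger, 1997).

**Lemma 1.** *Let $\xi^1,\dots,\xi^m$ be i.i.d. Bernoulli variables with mean $p$. Let $w_1,\dots,w_m\ge0$ sum to one, let $0<t<1$, and set $k=\lceil mt\rceil-1$. Then*
$$
P\Big(\sum_iw_i\xi^i\le k/m\Big)\ge\frac{t(1-t)}{80}\,\Phi_m(p,t).
$$

*Proof.* Note that $\Phi_m(p,t)=P(\sum_i\xi^i\le k)$. The case $k=0$ is immediate, so assume $1\le k\le m-1$. Let $j=\min\{k,m-k\}$. Since $k\ge mt/2$ and $m-k>m(1-t)$, we have $j\ge mt(1-t)/2$.

Put $a_i=w_i-1/m$ and $s^2=m^{-1}\sum_ia_i^2$. Let $V$ be the sum of the $a_i$ over a uniformly random $k$-element subset of the indices. We claim that $P(V\le0)\ge j/(40m)$. This is clear if $s=0$, so assume $s>0$.

Since $\sum_ia_i=0$, either $V$ or $-V$ is distributed as the sum of $j$ draws without replacement. Thus $E[V]=0$ and
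$$
E[V^2]=js^2\,\frac{m-j}{m-1}\ge\frac{js^2}2.
$$
The expectation of a convex function of such a sum is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Using $m^{-1}\sum_ia_i^4\le ms^4$ and $j\le m/2$, we obtain
$$
E[V^4]\le jms^4+3j^2s^4\le\tfrac52\,jms^4.
$$
The Cauchy–Schwarz inequality gives $(E|V|)^2/4\le E[V^2]P(V<0)$. Hölder's inequality gives $(E|V|)^2\ge(E[V^2])^3/E[V^4]$. Therefore
$$
P(V<0)\ge\frac{(E[V^2])^2}{4E[V^4]}\ge\frac j{40m},
$$
as claimed.

Given $\sum_i\xi^i=k'\le k$, the indices with $\xi^i=1$ form a uniformly random $k'$-element set. This set can be extended to a uniformly random $k$-element set, and the weights are nonnegative. Hence the conditional probability that $\sum_iw_i\xi^i\le k/m$ is at least $j/(40m)\ge t(1-t)/80$. Averaging over $k'$ completes the proof. □

Given $F:X\to(0,1)$, the *Bernoulli instance* has scenarios $\omega=(\xi_x)_{x\in X}$ with independent Bernoulli coordinates of means $F(x)$. Its costs are $f(x,\omega)=\xi_x$.

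**Theorem 2.** *Let $F:X\to(0,1)$, and let $0<t<1$ satisfy $t\le\rho z^*$. There is a solver satisfying (1) such that every valid black-box procedure, from any $x_0$, has*
$$
E[L]\ge\frac{(1-\alpha)\,t(1-t)}{160}\sum_{x\in X}\Phi_m(F(x),t)-1
$$
*on the Bernoulli instance with means $F$.*

The proof changes the cost of one solution at a time, as in lower bounds for best-arm identification (Mannor and Tsitsiklis, 2004). Its main step bounds what one solve reveals about all the solutions that it does not return.

*Proof.* We may assume that $E[L]<\infty$. Let $k=\lceil mt\rceil-1$, fix $t'\in(k/m,t)$, and put
$$
p_y=\frac{t(1-t)}{80}\,\Phi_m(F(y),t)\le1.
$$
Call the sequence $\xi_y=(\xi_y^i)_{i\ge1}$ the *row* of $y$, and let $\nu_y$ be its law.

Order $X$ arbitrarily. In each solve, give $x$ the *key* $(g(x),x)$, and order keys lexicographically. The solver returns the solution $\bar x$ with the smallest key and reports $\ell=(1-\delta)g(\bar x)$.

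Let $S_l$ consist of $x_0$ and the solutions returned in the first $l$ solves. We say that solve $l$ *exposes* $y\notin S_l$ if
$$
g(\bar x)>t'+\pi(y).
$$

*Step 1: Each solution must be examined.* We claim that, for each $y$,
$$
P\big(y\in S_L\cup\{\hat x\}\text{ or $y$ is exposed by some solve}\big)\ge1-\alpha. \tag{10}
$$
This is clear for $y=x_0$. For $y\ne x_0$, form a second instance with the same scenarios, in which the cost of $y$ is the constant $c=(1-\delta)t'$. We have $0<c<(1-\gamma)z^*$. Thus every output other than $y$ has relative gap above $\gamma$ in the second instance.

Let the solver for the second instance copy the original answer whenever that answer has $\bar x\ne y$ and satisfies (1). Otherwise, let it solve exactly. If the original solve neither returns nor exposes $y$, then
$$
\ell=(1-\delta)g(\bar x)\le c+\pi(y),
$$
so its answer is copied. Consequently, when the event in (10) fails, the two runs coincide and output a solution other than $y$. Validity on the second instance proves (10).

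*Step 2: The unseen rows remain independent.* Let $\mathcal H_l$ be generated by the procedure's own randomness, the first $l$ answers, and the rows of the members of $S_l$. For $y\notin S_l$, let $A_{y,l}$ be the set of rows that would give $y$ a larger key than the returned solution in each of these $l$ solves.

The set $A_{y,l}$ is determined by $\mathcal H_l$ and restricts only finitely many coordinates. It contains the actual row, so $\nu_y(A_{y,l})>0$. Initially, $A_{y,0}$ is the set of all rows.

Given $\mathcal H_l$, the rows of the solutions $y\notin S_l$ are independent with laws $\nu_y(\,\cdot\mid A_{y,l})$. We verify this by induction. Solve $l$ is specified by $\mathcal H_{l-1}$. Fix a solution $x$ and its row. The event that $x$ is returned is either empty or an intersection, over $y\notin S_{l-1}\cup\{x\}$, of events that each involve only the row of $y$. Conditioning on this intersection preserves independence and replaces $A_{y,l-1}$ by $A_{y,l}$.

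*Step 3: One solve reveals little.* On the event $\{L\ge l\}\in\mathcal H_{l-1}$, define
$$
\Delta_l=\sum_{y\notin S_l}-\ln\nu_y(A_{y,l}\mid A_{y,l-1})\ge0.
$$
Let $K$ be the smallest key in solve $l$, and let $G(v)=P(K\ge v\mid\mathcal H_{l-1})$.

By Step 2, $G(v)$ is at most the product, over $y\notin S_{l-1}$, of the conditional probabilities that the key of $y$ is at least $v$. Evaluate this at $v=K$, and drop the factor of the returned solution if there is one. Keys of different solutions are distinct, so each remaining factor equals $\nu_y(A_{y,l}\mid A_{y,l-1})$. Thus
$$
G(K)\le e^{-\Delta_l}.
$$

Given $\mathcal H_{l-1}$, the key $K$ takes finitely many values. For $u\in(0,1)$, the event $\{G(K)\le u\}$ is either null or equal to $\{K\ge v\}$, where $v$ is the least such value with $G(v)\le u$. Its conditional probability is therefore at most $u$. It follows that $P(\Delta_l\ge s\mid\mathcal H_{l-1})\le e^{-s}$ for all $s>0$. Hence $E[\Delta_l\mid\mathcal H_{l-1}]\le1$, and
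$$
E\Big[\sum_{l=1}^L\Delta_l\Big]\le\sum_{l\ge1}P(L\ge l)=E[L]. \tag{11}
$$

*Step 4: Counting.* Suppose that solve $l$, with weights $w$, exposes $y$. Every row in $A_{y,l}$ satisfies $\sum_iw_i\xi_y^i+\pi(y)\ge g(\bar x)$, and hence $\sum_iw_i\xi_y^i>t'>k/m$. Lemma 1, with zero weights added if necessary, gives $\nu_y(A_{y,l})\le1-p_y$. Therefore
$$
p_y\le-\ln\nu_y(A_{y,l})=\sum_{j=1}^l-\ln\nu_y(A_{y,j}\mid A_{y,j-1}).
$$
Summing over the exposed solutions shows that their total $p_y$ is at most $\sum_{l\le L}\Delta_l$. The set $S_L\cup\{\hat x\}$ has at most $L+2$ members, each with $p_y\le1$. By (10) and (11),
$$
(1-\alpha)\sum_{y\in X}p_y\le2E[L]+2,
$$
which is the stated bound. □

### 4.3 Matching Bounds

In this section, Figure 1 is run with (E2), $B=1$, $R=\lceil2.2\ln(2/\alpha)\rceil$ and $\eta=\min\{\gamma/2,\,1/(2m+1)\}$.

**Theorem 3.** *Fix $0<a\le b<1$ and $\alpha\in(0,1)$. There are constants $c_1,c_2>0$, depending only on $a,b,\alpha$, such that the following holds for all $N$, $m$, $\delta\in[0,1)$ and $\gamma\in(0,1/2]$. Consider either of these classes of instances with costs in $[0,1]$:*

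*(i) all instances with given means $F:X\to[a,b]$, where $x_0$ minimizes $F$, and*
$$H=\sum_{x\in X}\Phi_m(F(x),\rho z^*);$$

*(ii) all instances with means in $[a,b]$, where $x_0$ is arbitrary, and*
$$H=N\sup_{z\in[a,b]}\Phi_m(z,\rho z).$$

*The procedure in Figure 1 has $1+E[L]\le c_2(1+H)$ for every instance in the class and every solver satisfying (1). Every valid black-box procedure has $1+E[L]\ge c_1(1+H)$ for some instance in the class and some such solver.*

*Proof.* For the upper bound, we use Theorem 1.2 of Bentkus (2004). It implies that i.i.d. variables $Y_i\in[0,1]$ with mean $p$ satisfy
$$
P\Big(\sum_{i=1}^mY_i\le j\Big)\le e\,P(\mathrm{Bin}(m,p)\le j)
$$
for every integer $j$.

Fix $x\in X$ and $u\in[a,b]$. Write $p=F(x)$ and $t=\rho u$, so that $t\ge a/2$. We show that
$$
P\big(g_1(x)\le\sigma(1-\gamma)u\big)\le e\,C^4\,\Phi_m(p,t),\qquad C=1+\frac{2b}{a(1-b)}. \tag{12}
$$
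This is clear for $t>1$. Otherwise, let $k=\lceil mt\rceil-1$. The choice of $\eta$ gives $(1+\eta)/(1-\eta)\le1+1/m$, and so
$$
m\sigma(1-\gamma)u\le mt(1+1/m)^2\le mt+3\le k+4.
$$
For every integer $j\ge k$ we have $j+1\ge mt$. Hence
$$
P(\mathrm{Bin}(m,p)=j+1)\le\frac{mp}{(j+1)(1-p)}\,P(\mathrm{Bin}(m,p)=j)\le(C-1)\,P(\mathrm{Bin}(m,p)\le j).
$$
Four applications of this inequality, followed by Bentkus's bound, prove (12). Substitute (12) into (4), with $u=z^*$ in case (i) and $u=F(x)$ in case (ii). Since $\beta N\le1$, we obtain $E[L]\le R+1+eC^4RH$.

For the lower bound in case (i), let $\bar t=(1+b)/2$. If $\rho z^*\le\bar t$, apply Theorem 2 with $t=\rho z^*$. If $\rho z^*>\bar t$, apply it with $t=\bar t$. In the latter case, Markov's inequality gives $\Phi_m(F(x),\bar t)\ge(1-b)/(1+b)$ for every $x$, while $H\le N$.

In both cases $t(1-t)\ge a(1-b)/4$. Thus $1+E[L]$ is at least a constant multiple of $H$, and it is also at least 1. For case (ii), apply case (i) to a constant $F\equiv z$, with $z$ chosen to attain at least half of the supremum. □

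**Corollary 1.** *In case (ii) of Theorem 3, fix $\gamma$ and $\delta$. Let $M(N,m)$ be the infimum, over valid black-box procedures, of the worst-case value of $1+E[L]$.*

*(i) If $\gamma\le\delta$, then $M(N,m)=\Theta(N)$, uniformly in $m$.*

*(ii) If $\gamma>\delta$, let*
$$
I=\rho a\ln\rho+(1-\rho a)\ln\frac{1-\rho a}{1-a}.
$$
*Then $M(N,m)=O(1)$ for $m\ge(\ln N)/I$. For fixed $s\in(0,1)$ and $m=\lceil s(\ln N)/I\rceil$, we have $M(N,m)=N^{1-s+o(1)}$ as $N\to\infty$.*

*Proof.* (i) Here $\rho\ge1$, so $N\Phi_m(a,a)\le H\le N$. The probability $\Phi_m(a,a)$ is positive for every $m$ and tends to $1/2$. It is therefore bounded away from zero.

(ii) Let $I(z)$ be the relative entropy of a Bernoulli variable of mean $\rho z$ with respect to one of mean $z$, so that $I=I(a)$. This function is convex and nonnegative, and it vanishes at zero. Hence it is nondecreasing, and the Chernoff bound gives $H\le Ne^{-mI}$. Cramér's theorem gives $H\ge N\Phi_m(a,\rho a)=Ne^{-mI+o(m)}$. Both statements now follow from Theorem 3. □

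As $\gamma\downarrow\delta$, the threshold $(\ln N)/I$ is asymptotic to
$$
\frac{2(1-a)(1-\delta)^2\ln N}{a(\gamma-\delta)^2}.
$$
This has the same form as the sufficient sample size of Kleywegt et al. (2001). Corollary 1 identifies the exact threshold for this class. It also shows that replication, reweighting and branching cannot lower the threshold without a number of solves that is a positive power of $N$.

## 5 Conclusions

For a finite feasible set and nonnegative costs, a sequential sampling procedure can certify any relative gap while keeping the scenarios per solve and the solver tolerance fixed. The CI is valid in finite samples when the costs have a known bound. Greater precision is paid for with more solves, more exclusion constraints and longer simulations of individual solutions. The main findings and their limits are as follows.

- The number of solves is governed by the expected number of solutions that look competitive in a sample of $m$ scenarios.
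- In the setting of Theorem 3, this number is optimal up to a constant factor. For an individual vector of expected costs, we prove this only when the initial solution is optimal.
- In the same setting, inflation of the kind seen in (2) can always be removed. In the worst case, any black-box procedure that removes it needs a number of solves proportional to $N$.
- The upper bound carries a factor of order $\ln(2/\alpha)$ that the lower bound does not. We leave the exact dependence on $\alpha$ open.
- The lower bound concerns black-box access. Methods that use the structure of a particular model may do better.
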